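\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,enumitem,xspace}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\LEFA}{\textsc{LEFA}\xspace}
\newcommand{\LWMEFA}{\textsc{LWMEFA}\xspace}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\poly}{\mathrm{poly}}

\begin{document}
\title{Envy-Freeness under Leontief Preferences:\\ Completion, Existence Thresholds and Hardness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study complete envy-free allocations of indivisible goods under Leontief preferences. Inamdar, Jain and Pandey showed that one exists if every agent demands at least two goods, by making all bundles worthless. They asked whether existence can be decided efficiently when such agents are mixed with agents who demand a single good.

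Let $s$ be the largest number of agents who demand the same good and nothing else. For $s\le1$, we turn every envy-free partial allocation, in linear time, into a complete envy-free allocation in which no agent is worse off. In particular, every agent can then receive its full maximin share. For $s\ge2$, a necessary condition for existence is that every good has at least as many copies as there are agents whose entire demand is one copy of it. We show that this condition is sufficient if at least $\max\{2s-2,3s-7\}$ agents demand two or more goods, or if there are at least $s^2+5s$ agents in total. The first bound is optimal for every $s\ge3$, and the second is optimal up to an additive $\Oh(s)$. Finally, we answer the question above: deciding existence is NP-complete, although it is fixed-parameter tractable in $s$.
\end{abstract}

\medskip
\textbf{AI Disclosure.} The results and the text of this paper were produced by a large language model.

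\section{Introduction}

Suppose that a laboratory must hand over all of its GPUs and storage volumes to its teams. Every team runs identical jobs, each with a fixed list of requirements, and judges a bundle by the number of jobs it supports. Such preferences are called \emph{Leontief preferences}. The laboratory wants an \emph{envy-free} allocation, in which no team could run more jobs with the bundle of another team. Whether this is possible depends on the mix of teams in a rather delicate way.

\begin{example}\label{ex:intro}
There are five GPUs, five volumes and nine teams, whose jobs have the following requirements.
\begin{center}
\small
\begin{tabular}{lcc}
\toprule
 & GPUs & volumes\\
\midrule
three simulation teams & $1$ & $0$\\
three archiving teams & $0$ & $1$\\
three training teams & $1$ & $1$\\
\bottomrule
\end{tabular}
\end{center}
No team may hold two GPUs, since the simulation teams would then need six. Likewise, no team may hold two volumes. Hence one of the nine teams holds a GPU and a volume. To avoid envy, all training and simulation teams now need a GPU, which is impossible. If a fourth training team joins, the difficulty disappears: each training team takes one of the four spare units, and nobody is envious.
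\end{example}

Inamdar, Jain and Pandey~\cite{IJP} recently began the study of \emph{complete} envy-free allocations in this model, that is, envy-free allocations that assign every unit. Their main existence theorem states that one exists whenever every agent demands at least two goods. Its proof separates the goods so that, with two or more agents, every bundle is worthless to everyone. They also decide existence in polynomial time when every agent demands a single good, and name the mixed case as their main open question.

We strengthen their existence theorem in two directions. First, under a weaker hypothesis than theirs, the utilities of \emph{any} envy-free partial allocation can be matched by a complete one. Second, we extend existence to mixed instances, and determine exactly how many agents with several demanded goods rule out the failure seen in Example~\ref{ex:intro}. We also settle the open question.

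\paragraph{Our Contribution.}
There are $n$ agents and $m$ goods, each available in several copies. Let $\mu$ be the number of agents who demand at least two goods, and let $s$ be the largest number of agents who demand the same good and nothing else. The existence theorem of~\cite{IJP} concerns the case $s=0$.
\begin{itemize}[leftmargin=*]
\item \textbf{Completion without loss.} If $s\le1$, every envy-free partial allocation can be turned in $\Oh(mn)$ time into a complete envy-free allocation in which no agent is worse off. For larger $s$, the same algorithm leaves at most $s-1$ copies of each good unassigned, which is optimal (Thm.~\ref{thm:completion}). For $s\le1$, we thus find in $\Oh(mn)$ time a complete envy-free allocation that gives every agent its maximin share (Cor.~\ref{cor:mms}). Also for $s\le1$, every envy-free division of divisible goods can be rounded to a complete envy-free allocation at a loss of less than one job per agent (Cor.~\ref{cor:round}).

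\item \textbf{Existence thresholds.} Call a good \emph{over-demanded} if it has fewer copies than there are agents whose entire demand is one copy of it. Such a good rules out a complete envy-free allocation. For $s\ge2$, we show that it is the only obstacle if
\[
\mu\ge\max\{2s-2,\,3s-7\}\qquad\text{or}\qquad n\ge s^2+5s,
\]
and we find the allocation in polynomial time (Thms.~\ref{thm:mu} and~\ref{thm:n}). The first bound is exact for every $s\ge3$, and the second cannot be lowered to $s^2-2$ (Thm.~\ref{thm:tight}).

\item \textbf{Complexity of existence.} Deciding existence is NP-complete, even if all demands are in $\{0,1\}$ and nobody demands more than two goods. For every fixed $\epsilon>0$, it remains so if $\mu\ge3s-s^\epsilon$, and also if $n\ge s^{2-\epsilon}$ (Thm.~\ref{thm:hard}). On the other hand, the problem is fixed-parameter tractable (FPT) in $s$ (Cor.~\ref{cor:fpt}).

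\item \textbf{Welfare maximisation.} If $s\le1$, finding a complete envy-free allocation of maximum welfare reduces to one integer program with $n$ variables. The dependence on $n$ drops from $2^{\Oh(n^2\log n)}$ in~\cite{IJP} to $2^{\Oh(n\log n)}$. With a recent integer programming algorithm~\cite{IP} it becomes $2^{\Oh(n)}$, which is optimal under the Exponential-Time Hypothesis (Thm.~\ref{thm:welfare}).
\end{itemize}

\paragraph{Related Work.}
Our starting point is~\cite{IJP}. Besides the results above, that paper completes envy-free partial allocations when every agent demands at least two goods \emph{and some good is demanded by all agents} (Lemma~18 there), and derives a faster welfare algorithm for this case (Theorem~20 there). We use its idea of letting two agents absorb the remaining copies, and its integer program. What removes the need for a common good is a way of dividing the remaining copies among groups of agents so that the groups cannot disturb each other.

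Dominant Resource Fairness (DRF) is due to Ghodsi et al.~\cite{DRF}. Parkes, Procaccia and Shah~\cite{PPS} extended it to zero demands, and showed that with indivisible tasks, exact envy-freeness conflicts with Pareto optimality. Br\^anzei, Lv and Mehta~\cite{BLM} considered single-minded agents, who want one copy of each good in a set and whose utility is $0$ or $1$. There, over-demand by agents with singleton sets is the only obstacle to a competitive allocation from equal incomes, and hence to envy-freeness. We take the notion of over-demand from them. Leontief utilities are not capped at $1$, and Example~\ref{ex:intro} shows that their characterisation does not carry over, even for demands in $\{0,1\}$.

For additive valuations, Gorantla, Marwaha and Velusamy~\cite{GMV} and Gagushin, Mertzanidis and Psomas~\cite{GMP} give conditions under which many copies of each good guarantee an envy-free allocation. Our thresholds count agents instead of copies. One step in our proof (Lemma~\ref{lem:favaron}) adapts to hypergraphs Favaron's argument~\cite{Favaron} that every graph has a set that is both $k$-dependent and $k$-dominating.

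\section{Preliminaries}

\paragraph{Problem Instance.}
We use the model of~\cite{IJP}. There is a set $N$ of $n$ agents and a set $G$ of $m$ goods. Good $j$ has $q_j\ge1$ copies. Agent $i$ has a demand vector $\mathbf d_i=(d_{ij})_{j\in G}$ of non-negative integers, whose support $S_i=\{j:d_{ij}>0\}$ is non-empty. We call $S_i$ the \emph{demand set} of $i$. A \emph{partial allocation} $\X$ gives every agent $i$ a vector $\X_i=(x_{ij})_{j\in G}$ of non-negative integers such that $\sum_ix_{ij}\le q_j$ for all $j$. It is \emph{complete} if equality holds for all $j$. We write $L$ for the binary length of the input. Bounds of the form $\Oh(mn)$ count arithmetic operations.

\paragraph{Leontief Utility and Fairness.}
The utility of agent $i$ for a bundle $\mathbf y$ is $u_i(\mathbf y)=\min_{j\in S_i}\lfloor y_j/d_{ij}\rfloor$. Thus, for every integer $t\ge0$,
\begin{equation}\label{eq:witness}
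u_i(\mathbf y)\le t\quad\Longleftrightarrow\quad y_j<(t+1)d_{ij}\text{ for some }j\in S_i.
\end{equation}
A partial allocation $\X$ is \emph{envy-free} (EF) if $u_i(\X_i)\ge u_i(\X_k)$ for all $i,k\in N$. Its \emph{welfare} is $\sum_iu_i(\X_i)$. The problem \LEFA asks for a complete EF allocation, and \LWMEFA asks for one of maximum welfare. In both, we must report if none exists.

We call $\Y$ \emph{non-wasteful} if $\Y_i=t_i\mathbf d_i$ for integers $t_i\ge0$, so that $u_i(\Y_i)=t_i$. The following fact is also used in~\cite{IJP}.

\begin{observation}\label{obs:trim}
If $\Y$ is an EF partial allocation, then replacing every $\Y_i$ by $u_i(\Y_i)\,\mathbf d_i$ gives a non-wasteful EF partial allocation with the same utilities.
\end{observation}
\begin{proof}
No bundle gains a copy, and every agent keeps its own utility.
\end{proof}

\paragraph{Single-Good and Multi-Good Agents.}
Let $A_j=\{i\in N:S_i=\{j\}\}$, $s_j=|A_j|$ and $s=\max_js_j$. The members of the sets $A_j$ are the \emph{single-good} agents. The other agents are the \emph{multi-good} agents. They form a set $M$ of size $\mu$. Good $j$ is \emph{over-demanded} if more than $q_j$ agents $i\in A_j$ have $d_{ij}=1$.

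\begin{observation}\label{obs:over}
If some good is over-demanded, then no complete EF allocation exists.
\end{observation}
\begin{proof}
If $j$ is over-demanded, some $i\in A_j$ with $d_{ij}=1$ receives no copy of $j$. It envies any agent who holds one.
\end{proof}

\section{\LEFA: Completing Partial Allocations}

Our first result says that insisting on completeness costs nothing, unless two agents demand the same good and nothing else.

\begin{theorem}\label{thm:completion}
Given any instance and an EF partial allocation $\Y$, we can compute in $\Oh(mn)$ time an EF partial allocation $\X$ such that $u_i(\X_i)\ge u_i(\Y_i)$ for every agent $i$, and at most $\max\{s_j-1,0\}$ copies of every good $j$ are unassigned. In particular, $\X$ is complete if $s\le1$.
\end{theorem}

The bound is optimal for every choice of demand sets. Indeed, let $s_j\ge2$, let $d_{ij}=1$ for all $i\in A_j$, and let $q_j=s_j-1$. Then assigning even one copy of $j$ creates envy.

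By Observation~\ref{obs:trim}, we may assume that $\Y_i=t_i\mathbf d_i$ for all $i$. We call the copies not assigned by $\Y$ the \emph{remaining} copies. A \emph{group} is a maximal set of agents with the same demand set. In a group $C$ with demand set $S$, a good $c\in S$ \emph{guards} an agent $k\in C$ if
\[
y_{kc}<(t_i+1)d_{ic}\qquad\text{for every }i\in C.
\]
By~\eqref{eq:witness}, no member of $C$ will envy $k$ as long as $k$ receives no further copy of $c$. The next lemma is the form of the two-agent idea of~\cite[Lemma~18]{IJP} that we need.

\begin{lemma}\label{lem:guards}
Let $C$ be a group with demand set $S$, where $|C|\ge2$ and $|S|\ge2$. In $\Oh(m+|C|)$ time we can find distinct agents $k,k'\in C$ and distinct goods $c,c'\in S$ such that $c$ guards $k$ and $c'$ guards $k'$.
\end{lemma}
\begin{proof}
If $k$ holds the fewest copies of $c\in S$ among the members of $C$, then $c$ guards $k$, because $y_{kc}\le y_{ic}=t_id_{ic}<(t_i+1)d_{ic}$ for all $i\in C$. Pick distinct goods $a,b\in S$, and for each of them a member of $C$ with the fewest copies. If these two agents differ, we are done. Otherwise, one agent $k'$ is guarded by both $a$ and $b$.

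Take any $p\in C\setminus\{k'\}$. As $k'$ does not envy $p$, there is a good $c\in S$ with $y_{pc}<(t_{k'}+1)d_{k'c}$. Let $k$ hold the fewest copies of $c$ among the agents in $C\setminus\{k'\}$. Then $y_{kc}\le y_{pc}<(t_{k'}+1)d_{k'c}$, and $y_{kc}\le y_{ic}<(t_i+1)d_{ic}$ for every $i\in C\setminus\{k'\}$. So $c$ guards $k$, and we choose $c'\in\{a,b\}\setminus\{c\}$. The procedure scans $C$ three times and $S$ once.
\end{proof}

{\bf Algorithm.} Goods that nobody demands affect no utility, so we give them to an arbitrary agent and ignore them from now on. For every other good $j$, we choose a group whose demand set has minimum size among those containing $j$, and say that this group \emph{manages} $j$. Every group $C$, with demand set $S$, distributes the remaining copies of the goods it manages among its own members.
\begin{enumerate}[leftmargin=*]
\item If $|C|=1$, its only member takes all of them.
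\item If $|C|\ge2$ and $|S|\ge2$, take $k,k',c,c'$ from Lemma~\ref{lem:guards}. Agent $k$ takes the remaining copies of all managed goods other than $c$. If $C$ manages $c$, agent $k'$ takes the remaining copies of $c$.
\item If $|C|\ge2$ and $S=\{j\}$, then $C=A_j$ and $C$ manages $j$. Let $x=\max_{k\in C}y_{kj}$, and let $R$ be the number of copies of $j$ that are remaining or held by $C$. If $R\le s_jx$, assign all remaining copies so that no member has more than $x$ copies. Otherwise, raise every member to exactly $\lfloor R/s_j\rfloor\ge x$ copies.
\end{enumerate}
Let $\X$ be the result.

\begin{proof}[Proof of Theorem~\ref{thm:completion}]
Copies stay unassigned only in the second alternative of Case~3, where fewer than $s_j$ do. Since we only add copies to the non-wasteful allocation, $u_i(\X_i)\ge t_i$ for all $i$. It remains to show that $i$ does not envy $h$, for distinct agents $i$ and $h$.

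First let $S_i\ne S_h$. The bundle $\X_h$ contains only goods of $S_h$. Hence, if $S_i\not\subseteq S_h$, then $u_i(\X_h)=0$. If $S_i\subsetneq S_h$, then the group of $h$ manages no good of $S_i$, because the group of $i$ has a smaller demand set. Thus $u_i(\X_h)=u_i(\Y_h)\le t_i$.

Now let $i$ and $h$ belong to the same group. In Case~2, agent $k$ receives no copy of $c$, agent $k'$ receives no copy of $c'$, and all other bundles of the group are unchanged. So $u_i(\X_h)\le t_i$. In the first alternative of Case~3, we have $u_i(\X_h)\le\lfloor x/d_{ij}\rfloor\le t_i$, since $\Y$ is EF and some agent holds $x$ copies of $j$ in $\Y$. In the second alternative, $\X_i=\X_h$.

The groups can be formed in $\Oh(mn)$ time by radix sorting the incidence vectors of the demand sets. Choosing the managers takes $\Oh(mn)$ time, and processing a group $C$ takes $\Oh(m|C|)$ time.
\end{proof}

Starting from the empty allocation recovers the existence theorem of~\cite{IJP}. Better starting points give utility guarantees. The \emph{maximin share}~\cite{Budish} of agent $i$ is the maximum of $\min_ku_i(\X_k)$ over all complete allocations $\X$.

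\begin{corollary}\label{cor:mms}
If $s\le1$, a complete EF allocation that gives every agent at least its maximin share exists and can be computed in $\Oh(mn)$ time.
\end{corollary}
\begin{proof}
Let $\Y$ give every agent $\lfloor q_j/n\rfloor$ copies of every good $j$. All bundles are equal, so $\Y$ is EF. For each $j\in S_i$, every allocation has a bundle with at most $\lfloor q_j/n\rfloor$ copies of $j$. So the maximin share of $i$ is at most $u_i(\Y_i)$. Apply Theorem~\ref{thm:completion}.
\end{proof}

In the \emph{divisible} version of an instance, bundles are non-negative real vectors and the utilities are $\bar u_i(\mathbf y)=\min_{j\in S_i}y_j/d_{ij}$. An allocation is \emph{weakly Pareto optimal} if no allocation makes all agents strictly better off.

\begin{corollary}\label{cor:round}
Let $s\le1$. For every EF partial allocation $\mathbf F$ of the divisible version, there is a complete EF allocation $\X$ of the original instance with $u_i(\X_i)\ge\lfloor\bar u_i(\mathbf F_i)\rfloor$ for all $i$. Moreover, some complete EF allocation is weakly Pareto optimal and gives every agent at least its maximin share.
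\end{corollary}
\begin{proof}
Let $t_i=\lfloor\bar u_i(\mathbf F_i)\rfloor$ and $\Y_i=t_i\mathbf d_i$. Then $\Y_i\le\mathbf F_i$ coordinatewise. So $\Y$ is a partial allocation, and $u_i(\Y_k)\le\lfloor\bar u_i(\mathbf F_k)\rfloor\le t_i$ for all $i,k$. Theorem~\ref{thm:completion} gives the first claim.

Parkes, Procaccia and Shah~\cite{PPS} show that their extension of DRF yields a divisible allocation $\mathbf F$ that is EF and Pareto optimal and satisfies $\bar u_i(\mathbf F_i)\ge\min_{j\in S_i}q_j/(nd_{ij})$ for all $i$. For this $\mathbf F$, the number $t_i$ is at least the maximin share of $i$, by the proof of Corollary~\ref{cor:mms}. An allocation that is strictly better than $\X$ for everyone would give every agent $i$ at least $t_i+1>\bar u_i(\mathbf F_i)$, contrary to the Pareto optimality of $\mathbf F$.
\end{proof}

\section{\LEFA: Mixed Instances}

We turn to instances with $s\ge2$, where a complete EF allocation need not exist. Throughout this section, we write $r=s-1$.

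\subsection{Existence Thresholds}

\begin{theorem}\label{thm:mu}
Suppose that $s\ge2$ and $\mu\ge\max\{2s-2,3s-7\}$. Then a complete EF allocation exists if and only if no good is over-demanded, and in that case one can be computed in polynomial time.
\end{theorem}

By Observation~\ref{obs:over}, we may assume in this subsection that no good is over-demanded. The construction has three steps. We first serve the single-good agents, which leaves at most $r$ pieces of each good. We then show how a suitable partition of the goods lets the multi-good agents take these pieces. Finally, we find such a partition.

\paragraph{Step 1: Serving the single-good agents.}
For every good $j$, we assign some copies to $A_j$ and divide the others into $r_j$ \emph{tokens} of equal size.
\begin{itemize}[leftmargin=*]
\item If $s_j=0$, all $q_j$ copies together form one token, and $r_j=1$.
\item If $1\le s_j\le q_j$, every agent of $A_j$ receives $\lfloor q_j/s_j\rfloor\ge1$ copies. Each of the other $r_j=q_j\bmod s_j$ copies is a token.
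\item If $s_j>q_j$, we choose $q_j$ agents of $A_j$, including all those with $d_{ij}=1$, and give them one copy each. This is possible because $j$ is not over-demanded. Here $r_j=0$.
\end{itemize}
In all cases $r_j\le r$. A \emph{placement} gives the tokens of each good $j$ to $r_j$ distinct agents outside $A_j$. Every placement yields a complete allocation.

\begin{observation}\label{obs:single}
After any placement, no single-good agent is envious.
\end{observation}
\begin{proof}
Let $i\in A_j$. If $s_j\le q_j$, nobody holds more copies of $j$ than $i$. If $s_j>q_j$, nobody holds more than one copy, and either $i$ holds a copy, or $d_{ij}\ge2$ and $i$ values every bundle at $0$.
\end{proof}

\paragraph{Step 2: Placing the tokens.}
For $B\subseteq G$ and $j\in B$, define
\[
M[B]=\{i\in M:S_i\subseteq B\},\qquad \deg_B(j)=|\{i\in M[B]:j\in S_i\}|.
\]
We call $B$ \emph{sparse} if $\deg_B(j)\le r_j$ for all $j\in B$. In this case there are enough tokens to give every agent of $M[B]$ one token of each good it demands. The \emph{cost} of $B$ is
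\[
\kappa(B)=\max\Bigl\{|M[B]|,\ \max_{j\in B}r_j\Bigr\},
\]
with $\kappa(\emptyset)=0$. Every singleton $\{j\}$ is sparse and has cost $r_j$.

\begin{lemma}\label{lem:partition}
Given a partition of $G$ into sparse sets of total cost at most $\mu$, we can compute a complete EF allocation in polynomial time.
\end{lemma}
\begin{proof}
The sets $M[B]$, for the parts $B$, are pairwise disjoint. Since the total cost is at most $\mu$, we can extend them to pairwise disjoint sets $P_B\subseteq M$ with $|P_B|=\kappa(B)$. For $j\in B$ we have $\deg_B(j)\le r_j\le|P_B|$. So we can give the tokens of $j$ to distinct agents of $P_B$, including all agents of $M[B]$ who demand $j$. This is a placement.

By Observation~\ref{obs:single}, it suffices to consider $i\in M$ and an agent $k$ with $u_i(\X_k)>0$. Then $k$ holds copies of all goods of $S_i$. Single-good agents hold at most one kind of good, so $k\in P_B$ for some part $B$, and $S_i\subseteq B$. Hence $i\in M[B]$. Both $i$ and $k$ hold exactly one token of every good of $S_i$, and thus $u_i(\X_i)=u_i(\X_k)$.
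\end{proof}

\paragraph{Step 3: Finding the partition.}
For $U\subseteq G$, write $r(U)=\sum_{j\in U}r_j$. The following lemma uses the potential argument of Favaron~\cite{Favaron}.

\begin{lemma}\label{lem:favaron}
Every set $W\subseteq G$ can be split in polynomial time into a sparse set $B$ and a set $U=W\setminus B$ such that
\[
|M[W]|\ \ge\ |M[B]|+|M[U]|+r(U)+|U|.
\]
\end{lemma}
\begin{proof}
For $B\subseteq W$, let $\Phi(B)=2|M[B]|-\sum_{j\in B}(2r_j+1)$. Start from $B=\emptyset$, and add or remove a single good as long as this decreases $\Phi$. Since $\Phi$ is an integer and $\Phi\ge-m(2r+1)$, the process stops after $\Oh(mn)$ steps.

Consider the final set $B$. Removing $j\in B$ changes $\Phi$ by $2r_j+1-2\deg_B(j)\ge0$. So $\deg_B(j)\le r_j$, and $B$ is sparse. For $j\in U$, let $E_j=\{i\in M:S_i\setminus B=\{j\}\}$. Adding $j$ changes $\Phi$ by $2|E_j|-2r_j-1\ge0$, so $|E_j|\ge r_j+1$. The sets $E_j$ are pairwise disjoint subsets of $M[W]$ and are disjoint from $M[B]$. An agent of $M[U]$ demands at least two goods outside $B$, so it belongs neither to $M[B]$ nor to any $E_j$. Adding up the sizes of these sets gives the inequality.
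\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mu}]
The hypothesis reads $\mu\ge\max\{2r,3r-4\}$. We construct a partition as required by Lemma~\ref{lem:partition}, ignoring empty parts. Apply Lemma~\ref{lem:favaron} to $G$. This gives a sparse set $B$ and $U=G\setminus B$ with
\begin{equation}\label{eq:count}
\mu\ge|M[B]|+|M[U]|+r(U)+|U|.
\end{equation}

Suppose first that $r(U)\le\mu-r$. Take $B$ and the singletons of $U$ as parts. The total cost is at most $\max\{|M[B]|,r\}+r(U)$, which is at most $\mu$ by~\eqref{eq:count} and the assumption.

Otherwise $r(U)\ge\mu-r+1\ge r+1$. As no good has more than $r$ tokens, $|U|\ge2$. Now~\eqref{eq:count} gives
\[
|M[B]|+|M[U]|\le r-3.
\]
Apply Lemma~\ref{lem:favaron} to $U$, obtaining a sparse set $B'$ and $U'=U\setminus B'$. Take $B$, $B'$ and the singletons of $U'$ as parts. Since $M[B']\subseteq M[U]$, both $\kappa(B)$ and $\kappa(B')$ are at most $r$. If $U'=\emptyset$, the total cost is at most $2r\le\mu$. If $U'\ne\emptyset$, then $r(U')\le|M[U]|-1\le r-4$, and the total cost is at most $3r-4\le\mu$.
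\end{proof}

So far, only multi-good agents have received tokens. If there are too few of them, single-good agents can take their place.

\begin{theorem}\label{thm:n}
Suppose that $s\ge2$ and $n\ge s^2+5s$. Then a complete EF allocation exists if and only if no good is over-demanded, and in that case one can be computed in polynomial time.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:mu}, we may assume that $\mu<3r$. Perform Step~1. We maintain a set $B$ of goods whose tokens have not been placed, starting with $B=G$. To \emph{remove} a good $j\in B$ with $\deg_B(j)\ge r_j$, give its tokens to distinct agents of $M[B]$ who demand $j$, and delete $j$ from $B$. These agents thereby leave $M[B]$, and they will receive nothing else.

First, as long as some $j\in B$ has $\deg_B(j)\ge r$, remove it. Let $B_1$ be the resulting set. Each removal deletes at least $r$ agents from $M[B]$, so $|G\setminus B_1|\le2$. Next, as long as some $j\in B$ has $\deg_B(j)>r_j$, remove it. The resulting set $B_2\subseteq B_1$ is sparse.

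For every $i\in M[B_1]$, fix a permutation $\pi_i$ of $S_i$ without fixed points. For $j\in B_2$, let
\[
F_j=\{j\}\cup(G\setminus B_1)\cup\{\pi_i(j): i\in M[B_1],\ j\in S_i\}.
\]
Since $\deg_{B_1}(j)\le r-1$, we have $|F_j|\le r+2=s+1$. Hence the number of single-good agents whose good lies outside $F_j$ is at least
\[
n-\mu-s(s+1)\ge4s-\mu>r.
\]
Give a token of $j$ to every agent of $M[B_2]$ who demands $j$. Give the other tokens of $j$ to distinct single-good agents whose good lies outside $F_j$. This completes a placement.

By Observation~\ref{obs:single}, it suffices to consider $i\in M$ and an agent $k$ who holds copies of all goods of $S_i$. We claim that $S_i\subseteq B_2$ and that $k$ holds exactly one token, and no other copy, of each good of $S_i$. Then $i\in M[B_2]$ holds the same amounts of these goods, and does not envy $k$.

If $k\in M$, then $k$ received no token during a removal, since it holds at least two kinds of goods. The claim follows. Now let $k\in A_\ell$. Apart from copies of $\ell$, agent $k$ holds only tokens of goods in $B_2$, so it suffices to show that $\ell\notin S_i$. Suppose that $\ell\in S_i$. Then $k$ holds a token of every good $j$ in the non-empty set $S_i\setminus\{\ell\}$. So every such $j$ satisfies $j\in B_2$ and $\ell\notin F_j$. In particular $\ell\in B_1$, and hence $i\in M[B_1]$. But then $j=\pi_i^{-1}(\ell)$ belongs to $S_i\setminus\{\ell\}$ and satisfies $\ell\in F_j$, a contradiction.
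\end{proof}

\subsection{Tightness}

Our counterexamples and reductions all have the following form. Let $\Gamma$ be a simple graph on the set of goods. Every good $j$ has a \emph{type} $(s_j,r_j)$, where either $0\le r_j<s_j$ or $(s_j,r_j)=(0,1)$. A \emph{conflict instance} on $\Gamma$ has $q_j=s_j+r_j$ copies of good $j$, and the following agents.
\begin{itemize}[leftmargin=*]
\item For every good $j$, there are $s_j$ agents who demand one copy of $j$.
\item For every edge $j\ell$ of $\Gamma$, there are at least $\min\{r_j,r_\ell\}+1$ agents who demand one copy of $j$ and one copy of $\ell$. Their number is the \emph{multiplicity} of the edge.
\end{itemize}
No good is over-demanded, and $\mu$ is the sum of the multiplicities.

\begin{lemma}\label{lem:conflict}
A conflict instance has a complete EF allocation if and only if there are sets $H_j$ with $A_j\subseteq H_j\subseteq N$ and $|H_j|=q_j$ for all goods $j$, such that $H_j\cap H_\ell=\emptyset$ for every edge $j\ell$ of $\Gamma$.
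\end{lemma}
\begin{proof}
Given such sets, give one copy of $j$ to every agent of $H_j$. Every single-good agent holds as many copies of its good as anyone, and every multi-good agent values all bundles at $0$.

Conversely, take a complete EF allocation, and let $H_j$ be the set of agents who hold a copy of $j$. If somebody holds two copies of $j$, then $q_j\ge2$, so $s_j\ge1$ and $q_j<2s_j$. But then every agent of $A_j$ needs two copies, which is impossible. Hence $|H_j|=q_j\ge1$, and envy-freeness gives $A_j\subseteq H_j$. Suppose that $H_j\cap H_\ell\ne\emptyset$ for an edge $j\ell$. Then every agent of this edge must hold both goods, and so lies in both $H_j\setminus A_j$ and $H_\ell\setminus A_\ell$. These sets have sizes $r_j$ and $r_\ell$, which contradicts the lower bound on the multiplicity.
\end{proof}

\begin{theorem}\label{thm:tight}
There are instances with no over-demanded good and no complete EF allocation
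\begin{enumerate}[label=(\alph*)]
\item with $\mu=\max\{2s-2,3s-7\}-1$, for every $s\ge3$; and
\item with $n=s^2-2$, for every $s\ge2$.
\end{enumerate}
\end{theorem}
\begin{proof}
For (a), first take two adjacent goods of type $(s,r)$, with multiplicity $\mu=2r-1$. This is a conflict instance because $r\ge2$. If $r\ge4$, also take a triangle of goods of types $(s,r)$, $(s,r)$ and $(s,r-4)$. The edge between the first two goods has multiplicity $r+1$, and the other two edges have multiplicity $r-3$, so $\mu=3r-5$. In both instances $\Gamma$ is complete and $\sum_jr_j=\mu+1$. Thus $\sum_jq_j=n+1$, and the disjoint sets required by Lemma~\ref{lem:conflict} do not exist. The first instance proves (a) for $r\le4$, and the second for $r\ge4$.

For (b), let $\Gamma$ be a star whose centre $z$ has type $(s,s-1)$ and whose $s-2$ leaves have type $(s,0)$. All multiplicities are $1$, so $\mu=s-2$ and $n=s(s-1)+s-2=s^2-2$. The set $H_z\setminus A_z$ must have $s-1$ members and avoid the single-good agents of all leaves. Only the $s-2$ multi-good agents are available.
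\end{proof}

\subsection{Hardness}

We reduce from \textsc{3-Colouring}, which is NP-complete~\cite{GJS}. The idea is to adjust the instances of Theorem~\ref{thm:tight} so that their goods occupy all but three agents. These three agents then serve as colours.

\begin{theorem}\label{thm:hard}
Deciding whether a complete EF allocation exists is NP-complete, even if all demands are in $\{0,1\}$, every agent demands at most two goods, no good is over-demanded, and all numbers are written in unary. For every fixed $\epsilon>0$, this remains true under any one of the following further restrictions:
\begin{enumerate}[label=(\alph*)]
\item all single-good agents demand the same good;
\item $n\ge s^{2-\epsilon}$;
\item $\mu\ge3s-s^\epsilon$.
\end{enumerate}
\end{theorem}
\begin{proof}
An allocation can be checked in polynomial time, so the problem is in NP. Let $(V,E)$ be a graph with $|V|\ge2$, and put $p=6|V|+2|E|$. We build a conflict instance on the goods $V\cup Z$, where $Z$ is a set of \emph{blocking} goods. Every $v\in V$ has type $(0,1)$. The graph $\Gamma$ contains the edges of $E$, with multiplicity $2$, and all edges between $V$ and $Z$. The rest of the instance will be chosen so that
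\begin{enumerate}[label=(B\arabic*)]
\item for any sets $H_j$ as in Lemma~\ref{lem:conflict}, those with $j\in Z$ are pairwise disjoint; and
\item $\sum_{j\in Z}r_j=\mu-3$.
\end{enumerate}
We first show that these two properties make the reduction correct.

In the forward direction, take a proper $3$-colouring of $(V,E)$, and identify the colours with three multi-good agents. For $v\in V$, let $H_v$ consist of the colour of $v$. By (B2), the other multi-good agents can be split into sets of sizes $r_j$, for $j\in Z$. Let $H_j$ be the union of $A_j$ and the corresponding set. Lemma~\ref{lem:conflict} gives a complete EF allocation.

In the reverse direction, take the sets $H_j$ provided by Lemma~\ref{lem:conflict}. Every single-good agent demands a good in $Z$. So by (B1) and (B2), the sets $H_j$ with $j\in Z$ cover exactly $(n-\mu)+(\mu-3)=n-3$ agents. Every $H_v$ with $v\in V$ consists of one of the other three agents, and adjacent vertices get different agents. This is a proper $3$-colouring.

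It remains to choose $Z$. For (a) and (b), let $b\ge0$ be an integer and $Z=\{z,f_1,\dots,f_b\}$. The edges between $z$ and $V$ have multiplicity $2$. Every $f_a$ is joined to $z$ and to all of $V$ with multiplicity $1$. Thus
\[
\mu=2|E|+2|V|+b(|V|+1).
\]
Put $s=\mu-2$, so that $s\ge\max\{2,b\}$. Give $z$ the type $(s,s-1)$ and every $f_a$ the type $(s,0)$. All multiplicities are large enough, and (B2) holds. Property (B1) holds because $H_{f_a}=A_{f_a}$ and $z$ is adjacent to every $f_a$. The choice $b=0$ proves (a). For (b), take $b=p^{\lceil1/\epsilon\rceil}$. Then $s\le\mu\le bp$ and $p\le b^\epsilon\le s^\epsilon$, and hence $n\ge bs\ge s^2/p\ge s^{2-\epsilon}$.

For (c), put $r=p^{\lceil1/\epsilon\rceil}$ and $s=r+1$. Let $Z$ be a triangle of goods of types $(s,r)$, $(s,r)$ and $(s,r-p)$, so that (B1) holds. The edge between the first two goods has multiplicity $r+1$, and the other two edges have multiplicity $r-p+1$. All edges between $Z$ and $V$ have multiplicity $2$. Then
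\[
\mu=(r+1)+2(r-p+1)+6|V|+2|E|=3r+3-p.
\]
So $\sum_{j\in Z}r_j=3r-p=\mu-3$, which is (B2), and $\mu=3s-p\ge3s-s^\epsilon$.

In every case, the numbers of agents, goods and copies are polynomial in $p$.
\end{proof}

\subsection{FPT wrt $s$}

Theorem~\ref{thm:n} leaves only instances with $\Oh(s^2)$ agents undecided. For these we use the following result.

\begin{proposition}[{\cite[Theorem~15]{IJP}}]\label{prop:ijp}
For every instance, one can compute a complete EF allocation of maximum welfare, or decide that no complete EF allocation exists, in $2^{\Oh(n^2\log n)}\cdot\poly(L)$ time.
\end{proposition}

\begin{corollary}\label{cor:fpt}
\LEFA is FPT parameterized by $s$. It can be solved in $\Oh(mn)$ time if $s\le1$, and in $2^{\Oh(s^4\log s)}\cdot\poly(L)$ time if $s\ge2$.
\end{corollary}
\begin{proof}
If $s\le1$, apply Theorem~\ref{thm:completion} to the empty allocation. Otherwise, use Theorem~\ref{thm:n} if $n\ge s^2+5s$, and Proposition~\ref{prop:ijp} if $n<s^2+5s$.
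\end{proof}

\section{Welfare Maximisation}

The factor $2^{\Oh(n^2\log n)}$ in Proposition~\ref{prop:ijp} comes from guessing, for every pair of agents, a good that prevents envy. For $s\le1$, Theorem~\ref{thm:completion} lets us optimise over partial allocations instead, where nothing has to be guessed. Previously, this shortcut was available only when some good is demanded by all agents and every agent demands at least two goods~\cite[Theorem~20]{IJP}.

Kannan~\cite{Kannan} solves integer linear programs (ILPs) with $n$ variables and length $L$ in $2^{\Oh(n\log n)}\cdot\poly(L)$ time. A recent preprint~\cite{IP} gives a deterministic algorithm with running time $2^{\Oh(n)}\cdot\poly(L)$.

\begin{theorem}\label{thm:welfare}
If $s\le1$, then \LWMEFA reduces in polynomial time to one ILP with $n$ variables. It can therefore be solved in $2^{\Oh(n\log n)}\cdot\poly(L)$ time using~\cite{Kannan}, and in $2^{\Oh(n)}\cdot\poly(L)$ time using~\cite{IP}. Unless the Exponential-Time Hypothesis (ETH) fails, it cannot be solved in $2^{o(n)}\cdot\poly(L)$ time on these instances.
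\end{theorem}
\begin{proof}
For distinct agents $i$ and $k$, let $w(i,k)$ be a good $j\in S_i$ that minimises $d_{kj}/d_{ij}$. We use the ILP of~\cite[Lemma~16]{IJP}: maximise $\sum_it_i$ over $\mathbf t\in\mathbb Z_{\ge0}^n$ subject to
\begin{align*}
t_k\,d_{k,w(i,k)}&\le(t_i+1)\,d_{i,w(i,k)}-1&&\text{for all }i\ne k,\\
\textstyle\sum_{k\in N}t_k\,d_{kj}&\le q_j&&\text{for all }j\in G.
\end{align*}
By the choice of $w(i,k)$, the first constraint says exactly that $u_i(t_k\mathbf d_k)\le t_i$. So the feasible vectors are the utility vectors of the non-wasteful EF partial allocations. The ILP is bounded, and $\mathbf t=\mathbf 0$ is feasible. By Observation~\ref{obs:trim}, no complete EF allocation has welfare above its optimum. Theorem~\ref{thm:completion} turns an optimal solution into a complete EF allocation that attains this value.

For the lower bound, we use the reduction of~\cite[Theorem~6]{IJP}. Applied to \textsc{Independent Set}, it creates one agent per vertex, and the maximum welfare equals the independence number. Every agent demands a good that no other agent demands, so $s\le1$. Under ETH, \textsc{Independent Set} on $n$ vertices cannot be solved in $2^{o(n)}$ time~\cite{IPZ}.
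\end{proof}

\section{Outlook}

Under Leontief preferences, completeness conflicts with envy-freeness only when several agents demand the same good and nothing else. Without such agents, completeness costs no utility. With them, existence is NP-complete to decide, but over-demand becomes the only obstacle once the number of multi-good agents, or the total number of agents, is large compared with $s$.

Three questions remain. Our threshold theorems give multi-good agents no utility guarantee, and it would be useful to know what can be promised to them for $s\ge2$. The exact threshold for the total number of agents lies between $s^2-1$ and $s^2+5s$. Finally, we do not know whether \LEFA is FPT parameterized by $\mu$, or even solvable in polynomial time for every fixed $\mu$.

\end{document}
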